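# Base polytopes of series–parallel posets: A short proof of the linear description

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schrader, Schulz and Wambach described the base polytope $B(P,g)$ by linear inequalities when $P$ is a series–parallel poset and $g$ is a compatible supermodular function on its ideals. We give a short, self-contained proof of their theorem. Completeness of the system follows from one lemma on weight vectors in which $g$ does not occur, and validity is read off from the construction of $P$. Under the same hypotheses, the lemma also gives their extension of Sidney's sequencing rule.

*Keywords:* Polyhedral combinatorics; Series–parallel posets; Base polytopes; Supermodular functions; Greedy algorithm

## 1. Introduction

In 1975, Sidney [1] showed that, to minimize the total weighted completion time of precedence-constrained jobs on one machine, one may begin with an ideal of largest weight density. For series–parallel constraints, Lawler [2] gave an $O(n\log n)$ algorithm. The corresponding polyhedra were described by von Arnim, Faigle and Schrader [3] for unit processing times (see also [4]), and by Queyranne and Wang [5] in general.

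Schrader, Schulz and Wambach [6] carried this theory over to supermodular functions. Their main result [6, Theorem 8] states that, for a series–parallel poset $P$ and a compatible supermodular function $g$, the base polytope $B(P,g)$ is defined by one equation, the ideal inequalities and the convex set constraints. They prove completeness by means of a product decomposition, restriction and contraction of $g$, and a perturbation of vertices. They prove validity by exchanging elements in a linear extension and by a case analysis of forbidden suborders. The optimization problem then receives a separate and longer treatment.

The purpose of this note is to show that these tools can be dispensed with. We decompose the objective function instead of the polytope. Up to a constant vector, every objective is a nonnegative combination of normals of constraints that are tight at one linear extension. This statement does not involve $g$. Its inductive proof therefore has no function to contract, no compatibility to preserve and no convex set constraint to check. It settles completeness and optimization together.

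Several of the underlying ideas are known. Certifying a greedy solution by tight constraints is the method of Edmonds [7]. The closest precedent is the work of Goemans and Williamson [8], who obtain the theorem of Queyranne and Wang as a by-product of a duality proof for Lawler's algorithm. Their proof concerns completion times, and its dual solution is built around that algorithm, whereas ours requires no analysis of an algorithm. Paes Leme and Shmoys [9] simplified the duality proof of Lawler's algorithm by passing to a different linear program, and Fokkink, Lidbetter and Végh [10] extended Sidney's rule to a submodular search problem. From Sidney we take the splitting at a densest ideal, and the observation that a parallel composition always has a proper one. Our induction may be viewed as a dual counterpart of the one in [3,6], and the concluding computation in the proof of Theorem 4 is that of [6].

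Section 2 fixes the notation. In Section 3 we prove the lemma on weight vectors, and in Section 4 the linear description. The only outside fact used up to that point is that a point outside a polytope can be separated from it by a hyperplane. Section 5 treats optimization, and Section 6 contains two remarks.

## 2. Notations and definitions

Let $P$ be a poset with $n\geqslant 1$ elements. Subsets of $P$ carry the induced order. We write $A<B$ if $a<b$ for all $a\in A$ and $b\in B$. For a partition of $P$ into nonempty sets $P_1,P_2$, we write $P=P_1\oplus P_2$ if $P_1<P_2$, and $P=P_1\|P_2$ if no element of $P_1$ is comparable to an element of $P_2$. The posets built from singletons by these two compositions are *series–parallel*. Deleting elements from a construction shows that their nonempty subsets are series–parallel, too. A poset is *series-prime* if it is not of the form $P_1\oplus P_2$. By repeated splitting, every poset is a series composition of one or more series-prime posets.

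An *ideal* is a downward closed subset, and $\mathscr I(P)$ is the set of ideals. An ideal is *proper* if it is neither $\emptyset$ nor $P$. A set is *convex* if it contains every element lying between two of its members. A *linear extension* is a listing $L=e_1\dots e_n$ of $P$ in which $e_i<e_j$ implies $i<j$. Its initial segments are ideals, and its intervals are convex.

For $x\in\mathbb R^P$ and $S\subseteq P$, put $x(S)=\sum_{e\in S}x_e$, and let $\chi^S$ be the characteristic vector of $S$. The scalar product of $c$ and $x$ is written $cx$.

Throughout, $g:\mathscr I(P)\to\mathbb R$ satisfies $g(\emptyset)=0$. It is *supermodular* if $g(I\cup J)+g(I\cap J)\geqslant g(I)+g(J)$ for all ideals $I,J$. A *series-reducible convex set* is a pair $(A,B)$ of nonempty sets such that $A<B$ and $A\cup B$ is convex. (Admitting empty sets would only add the constraint $0\geqslant0$ below.) The function $g$ is *compatible* if, for each such pair, the number

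$$|A|\,[g(I\cup A\cup B)-g(I\cup A)]-|B|\,[g(I\cup A)-g(I)] \tag{1}$$

is the same for all sets $I\subseteq P\setminus(A\cup B)$ such that $I$, $I\cup A$ and $I\cup A\cup B$ are ideals. One such $I$ consists of the elements outside $A\cup B$ that lie below some element of $B$. The common value is denoted by $f(A,B)$.

The *incidence vector* $x^L$ of $L=e_1\dots e_n$ is given by

$$x^L_{e_i}=g(\{e_1,\dots,e_i\})-g(\{e_1,\dots,e_{i-1}\}).$$

Thus $x^L(K)=g(K)$ for every initial segment $K$ of $L$. The *base polytope* $B(P,g)$ is the convex hull of the vectors $x^L$. The following fact is classical [7,11].

**Lemma 1.** *If $g$ is supermodular, then $x^L(I)\geqslant g(I)$ for every linear extension $L$ and every ideal $I$.*

**Proof.** Let $K_i=\{e_1,\dots,e_i\}$. For $e_i\in I$, supermodularity applied to $K_{i-1}$ and $I\cap K_i$ gives $x^L_{e_i}\geqslant g(I\cap K_i)-g(I\cap K_{i-1})$. Summed over all $e_i\in I$, the right-hand sides telescope to $g(I)$. □

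## 3. The cone of a linear extension

For a linear extension $L$ of $P$, let $C(L)\subseteq\mathbb R^P$ be the set of nonnegative combinations of the following *generators*:

(a) $-\chi^F$, where $F$ is a nonempty final segment of $L$;

(b) $|A|\chi^B-|B|\chi^A$, where $A$ and $B$ are adjacent nonempty intervals of $L$, both series-prime, with $A<B$ in $P$.

The coordinate sum of a generator is negative for type (a) and zero for type (b).

**Lemma 2.** *Let $P$ be series–parallel, and let $c\in\mathbb R^P$ satisfy $c(I)\leqslant0$ for all ideals $I$. Then $c\in C(L)$ for some linear extension $L$. Given an ideal $S$ with $c(S)=0$, one can choose $L$ to start with $S$.*

**Proof.** We use induction on $n$. For $n=1$, the vector $c$ is a nonnegative multiple of $-\chi^P$. Let $n\geqslant2$.

(i) Suppose that $c(S)=0$ for a proper ideal $S$. The restriction $c'$ of $c$ to $S$ satisfies the hypothesis. So does the restriction $c''$ to $P\setminus S$, since $c(J)=c(S\cup J)\leqslant0$ for each ideal $J$ of $P\setminus S$. Hence $c'\in C(L')$ and $c''\in C(L'')$ for linear extensions $L'$ of $S$ and $L''$ of $P\setminus S$. As $c'$ has coordinate sum zero, its representation uses no generator of type (a). Therefore every generator used for $c'$ or $c''$, extended by zeros, is a generator for the linear extension $L'L''$ of $P$. Thus $c\in C(L'L'')$. This also proves the last assertion, which imposes no condition if $S$ is not proper.

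(ii) In general, we choose a vector $v$ as follows. If $P=P_1\|P_2$, let $v=-\chi^P$. Otherwise $P=P_1\oplus\dots\oplus P_q$ with $q\geqslant2$ and all $P_i$ series-prime, and we let $v=|P_1|\chi^{P_2}-|P_2|\chi^{P_1}$. In both cases $v$ lies in $C(L)$ for *every* $L$, and $v(P_1)<0$.

Increase $t$ from $0$ as long as $d=c-tv$ satisfies $d(I)\leqslant0$ for all ideals $I$. The process stops with $d(S)=0$ for some ideal $S$ with $v(S)<0$. Clearly $S\neq\emptyset$. If $S=P$, then we are in the parallel case, and $d(P_1)+d(P_2)=0$ forces $d(P_1)=0$. So $d$ always has sum zero on some proper ideal. By (i), $d\in C(L)$ for some $L$, and then $c=d+tv\in C(L)$. □

## 4. Base polytopes of series–parallel posets

For compatible $g$, let $\mathbb P(P,g)$ be the set of all $x\in\mathbb R^P$ that satisfy

$$x(P)=g(P),\qquad x(I)\geqslant g(I)\quad\text{for all } I\in\mathscr I(P), \tag{2}$$

as well as the *convex set constraints*

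$$|A|\,x(B)-|B|\,x(A)\geqslant f(A,B) \tag{3}$$

for all series-reducible convex sets $(A,B)$ with $A$ and $B$ series-prime. This is the system of [6].

**Proposition 3.** *Let $P$ be series–parallel and $g$ compatible. Then $\mathbb P(P,g)\subseteq B(P,g)$.*

**Proof.** Let $x\in\mathbb P(P,g)$. Every generator $v$ of a cone $C(L)$ satisfies $vx\geqslant vx^L$. For type (a), this follows from (2), which is tight at $x^L$ for $P$ and for $P\setminus F$. For type (b), it follows from (3), since $vx^L$ is the expression (1) with $I$ the set of elements preceding $A$ in $L$. As $x(P)=x^L(P)$, we obtain for all $c\in\mathbb R^P$ and $\rho\in\mathbb R$

$$c-\rho\chi^P\in C(L)\quad\Longrightarrow\quad cx\geqslant cx^L. \tag{4}$$

For any $c$, Lemma 2 applies to $c-\rho\chi^P$ once $\rho$ is large enough, so $cx\geqslant cx^L$ for some $L$. Hence no hyperplane strictly separates $x$ from $B(P,g)$. □

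**Theorem 4** (Schrader, Schulz and Wambach [6]). *Let $P$ be series–parallel and $g$ supermodular and compatible. Then $B(P,g)=\mathbb P(P,g)$.*

**Proof.** By Proposition 3 and Lemma 1, it remains to verify a constraint (3) at an incidence vector $x=x^L$.

Fix a construction of $P$ from singletons, and let $Q$ be the smallest poset occurring in it that contains $A\cup B$. Both constituents of $Q$ meet $A\cup B$. Since $A<B$, they are not composed in parallel, so $Q=Q_1\oplus Q_2$. Being series-prime, each of $A$ and $B$ lies within one constituent. Hence $A\subseteq Q_1$ and $B\subseteq Q_2$. The later compositions treat all elements of $Q$ alike, so an element outside $Q$ is below all of $Q$, above all of $Q$, or incomparable to all of $Q$.

Let $K$ be the shortest initial segment of $L$ containing $Q_1$. It contains everything below $Q$, and it avoids $Q_2$ and everything above $Q$. The convexity of $A\cup B$ now gives two further ideals.

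- An element $e\notin B$ below a member of $B$ cannot lie in $Q_2$. So it is in $Q_1$ or below $Q$, and $e\in K$. Thus $K\cup B$ is an ideal.
- An element $e\notin A$ above a member of $A$ cannot lie in $Q_1$. So it is in $Q_2$ or above $Q$, and $e\notin K$. Thus $K\setminus A$ is an ideal.

Lemma 1 for these two ideals, together with $x(K)=g(K)$, yields

$$x(B)\geqslant g(K\cup B)-g(K),\qquad x(A)\leqslant g(K)-g(K\setminus A).$$

Therefore $|A|x(B)-|B|x(A)$ is at least the expression (1) for $I=K\setminus A$, which is $f(A,B)$. □

## 5. Optimization

Let $c\in\mathbb R^P$. Call a linear extension $L$ *optimal for $g$* if $x^L$ minimizes $cx$ over $B(P,g)$. Let $\rho$ be the maximum of $c(I)/|I|$ over all nonempty ideals, and call the ideals attaining it *densest*. The next statement contains the sequencing rule of [6, Corollary 20].

**Corollary 5.** *Let $P$ be series–parallel, $c\in\mathbb R^P$, and $S$ a densest ideal. Then some linear extension starting with $S$ is optimal for all supermodular and compatible functions $g$ simultaneously.*

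**Proof.** Lemma 2, applied to $c-\rho\chi^P$ and $S$, gives an $L$ starting with $S$ such that $c-\rho\chi^P\in C(L)$. By (4) and Theorem 4, $L$ is optimal for every such $g$. □

In fact, every solution of the scheduling problem with unit processing times will do. Let $\pi^L_e$ denote the position of $e$ in $L$.

**Corollary 6.** *Let $P$ be series–parallel, $c\in\mathbb R^P$, and $M$ a linear extension minimizing $c\pi^M$. Then $M$ is optimal for every supermodular and compatible function $g$.*

**Proof.** By Lemma 2, $c-\rho\chi^P=\sum_v\lambda_v v$, where all $\lambda_v>0$ and the $v$ are generators of one cone $C(L)$. Each of them satisfies $v\pi^M\geqslant v\pi^L$, with equality only if it is also a generator of $C(M)$. Indeed, for type (a), the sum of the positions of $F$ is largest exactly when $F$ comes last. For type (b), $A$ precedes $B$ in every linear extension, so their mean positions differ by at least $(|A|+|B|)/2$, with equality exactly when they are adjacent intervals.

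Since $c\pi^M\leqslant c\pi^L$ and $\pi^M(P)=\pi^L(P)$, equality holds for every $v$ in the sum. Thus $c-\rho\chi^P\in C(M)$, and (4) and Theorem 4 apply. □

Given the decomposition tree of a series–parallel precedence order on $n$ jobs, Lawler's algorithm [2] finds a one-machine schedule of minimum total weighted completion time in $O(n\log n)$ time. Run it with unit processing times and weights $c$, shifted by a constant to be positive. By Corollary 6, the result is optimal for every supermodular and compatible $g$. This recovers the time bound of [6, Theorem 21], which also relies on Lawler's algorithm.

## 6. Remarks and open questions

The weighted version [6, Corollary 22] has the same proof. Given $w\in\mathbb R^P$ with positive entries, replace the coefficients $|A|,|B|$ by $w(A),w(B)$ in (1), in (3) and in all generators of type (b). In Section 3, read each coordinate sum $u(S)$ of a vector $u$ under discussion as $\sum_{e\in S}w_eu_e$. The total sum is again negative for type (a) and zero for type (b), and the proofs of Lemma 2, Proposition 3 and Theorem 4 apply as they stand. So for series–parallel $P$, and supermodular $g$ that is compatible in the weighted sense, the weighted system describes $B(P,g)$. Every $x^L$ is a vertex, since the nonempty initial segments of $L$ give $n$ linearly independent tight constraints. Dividing coordinate $e$ by $w_e$ gives the formulation in [6].

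The proof also isolates the role of compatibility. Let $P$ be series–parallel and $g$ merely supermodular. Let $f^+(A,B)$ and $f^-(A,B)$ be the largest and smallest values of (1) over the admissible sets $I$, and define $\mathbb P^+$ and $\mathbb P^-$ by using them as right-hand sides in (3). The proof of Proposition 3 gives the first inclusion below, and the proof of Theorem 4 gives the second:

$$\mathbb P^+\subseteq B(P,g)\subseteq\mathbb P^-.$$

Compatibility serves only to make the two bounds coincide. We leave open how $B(P,g)$ can be described when they differ.
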